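# DECOMPOSITION OF γ-CONVEX FUNCTIONS AND A CHARACTERIZATION OF EUCLIDEAN SPACES OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real normed space with $2\le\dim X<\infty$. We prove that every γ-convex function defined on all of $X$ is the sum of an additive function, a possibly discontinuous quadratic function, and a locally Lipschitzian function. Such a function is therefore locally Lipschitzian if it is measurable, or bounded above on a ball, or has a nonempty γ-subdifferential at every point of a ball. For $\dim X\ge3$, the quadratic term can always be omitted if and only if the norm is not induced by an inner product. In that case nonemptiness of the γ-subdifferential at a single point makes the function locally Lipschitzian on $X$. For Euclidean spaces of dimension at least three, all possible quadratic terms are described by means of derivations of the real field.

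*2020 Mathematics Subject Classification.* 26B25, 39B62, 46C15, 49J52.

*Key words and phrases.* γ-convexity, γ-subdifferential, Wright convexity, automatic continuity, derivation, inner product space.

## 1. Introduction

A convexity condition which is stated in terms of differences alone cannot imply continuity, because every additive function satisfies it. Sometimes additive functions are the only obstacle. A function is Wright convex if, along every line, its increments of any fixed length are nondecreasing. Ng [10] proved that a Wright convex function on an open convex subset of $\mathbb R^n$ is the sum of an additive function and a convex function. See [11] for an elementary proof on the line and [9] for higher orders.

The γ-convex functions of Phu [12–13] are obtained by imposing this condition for one length γ only. On the real line nothing like Ng's theorem survives, since every γ-periodic function is γ-convex. In higher dimensions, and for sufficiently large convex domains, Phu and Hai [14] showed that a γ-convex function is locally bounded at all interior points or at none. They also gave a condition under which its points of continuity are dense. Local Lipschitz continuity was obtained in [4], in finite dimensions and away from the boundary, for the smaller class of symmetrically γ-convex functions. Hai [3] derived nonemptiness of the γ-subdifferential for that class from regularity assumptions. He also proved that on a pre-Hilbert space of dimension at least two, a nonlinear additive function has an empty γ-subdifferential everywhere.

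Hai's example suggests two questions which, to our knowledge, have not been considered. In dimension at least two, is an additive summand the only possible reason for the discontinuity of a γ-convex function? And does nonemptiness of the γ-subdifferential imply continuity?

In this paper we study these questions for functions defined on a whole space of finite dimension. In dimension at least three both have the same answer: yes, unless the space is Euclidean. The Euclidean counterexample is given in Section 2. In Section 3 we show, for every norm in dimension at least two and with no regularity assumption, that a γ-convex function is locally Lipschitzian up to an additive and a quadratic summand. In Section 4 the quadratic summand is removed for non-Euclidean spaces of dimension at least three and for planes which are not strictly convex. It is also determined explicitly for Euclidean spaces of dimension at least three. Section 5 contains the consequences for continuity and for γ-subdifferentials. Whether the quadratic summand is needed in strictly convex non-Euclidean planes is left open.

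## 2. Definitions and some properties

Except in Corollary 4.1, $X$ is a real normed space of dimension $n$, where $2\le n<\infty$. We call $X$ *Euclidean* if its norm is induced by an inner product. Write $\Delta_uf(x)=f(x+u)-f(x)$. Then

$$\Delta_{u+v}f(x)=\Delta_uf(x)+\Delta_vf(x+u).\tag{2.1}$$

**Definition 2.1.** [13] Let $\gamma>0$. A function $f:X\to\mathbb R$ is *γ-convex* if
$$f(x_0+\gamma s)+f(x_1-\gamma s)\le f(x_0)+f(x_1)$$
whenever $\|x_1-x_0\|\ge\gamma$ and $s=(x_1-x_0)/\|x_1-x_0\|$.

Dividing the norm by γ, we assume from now on that $\gamma=1$. Let $K$ be the closed unit ball and $S$ the unit sphere. Then $f$ is γ-convex iff

$$\Delta_{ts}\Delta_sf\ge0\quad\text{for all } s\in S,\ t\ge0,\tag{2.2}$$

that is, iff all the functions $t\mapsto\Delta_sf(x+ts)$ are nondecreasing. Adding an additive function does not affect (2.2). By [3, Proposition 2.5], the γ-subdifferential of a γ-convex function is

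$$\partial_\gamma f(x)=\{\xi\in X^*:\ \langle\xi,s\rangle\le\Delta_sf(x)\ \text{ for all } s\in S\}.\tag{2.3}$$

We shall often combine (2.1) with the following elementary fact.

**Proposition 2.1.** *We have $S+S=2K$. If $L$ is a proper subspace of $X$, then every vector is a finite sum of elements of $S\setminus L$.*

*Proof.* Let $0<\|u\|\le2$ and choose a plane containing $u$. As $s$ moves along its unit circle from $u/\|u\|$ to $-u/\|u\|$, the number $\|u-s\|$ takes the value $1$. Hence $u$ is a sum of two unit vectors of that plane. This proves the first assertion and shows that every vector is a finite sum of unit vectors. If $u\in S\cap L$, choose a plane which meets $L$ only in $\mathbb Ru$. Neither summand can equal $\pm u$, so neither lies in $L$. □

A function $q$ is *quadratic* if $q(x)=B(x,x)$ for a symmetric biadditive $B:X\times X\to\mathbb R$. Then $\Delta_u\Delta_vq=2B(u,v)$, and $B$ is bilinear over $\mathbb Q$. The term *quadratic form* is reserved for the case where $B$ is bilinear over $\mathbb R$.

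An additive function on a finite dimensional space is linear if it is measurable, or bounded on one side on a ball (see [6]). Applying this to $B(\cdot,v)$, we see that a quadratic function which is measurable, or bounded near $0$, is a quadratic form.

**Definition 2.2.** A quadratic function $q$ is *admissible* if it is bounded below on $S$ and

$$B(ts,s)=tq(s)\quad\text{for all } s\in S,\ t\in\mathbb R.\tag{2.4}$$

Quadratic forms are admissible. By (2.2), every admissible function becomes γ-convex when a sufficiently large positive definite quadratic form is added to it.

**Proposition 2.2.** *Suppose that $q$ is admissible and $q(ts)=t^2q(s)$ for all $s\in S$, $t\in\mathbb R$. Then $q$ is a quadratic form.*

*Proof.* After adding a quadratic form we have $q\ge0$ on $S$, and hence on $X$. The identity $q(x+y)+q(x-y)=2q(x)+2q(y)$ gives $q(x+y)\le2q(x)+2q(y)$. For a basis $e_1,\dots,e_n\in S$ it follows that $0\le q(\sum x_ie_i)\le2^n\sum x_i^2q(e_i)$. Thus $q$ is bounded near $0$. □

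A *derivation* is an additive function $d:\mathbb R\to\mathbb R$ with $d(xy)=x\,d(y)+y\,d(x)$. Every derivation vanishes on $\mathbb Q$, and nonzero derivations exist [6, Chapter 14].

**Proposition 2.3.** *Let $X$ be Euclidean, with orthonormal coordinates $x_1,\dots,x_n$, and let $d$ be a nonzero derivation. Then*
$$q(x)=d(x_1)^2+\dots+d(x_n)^2$$
*is γ-convex, attains its minimum at $0$, and satisfies $0\in\partial_\gamma q(0)$. It is not the sum of an additive function and a continuous function.*

*Proof.* For $s\in S$ we have $2\sum s_id(s_i)=d(1)=0$. Therefore
$$B(ts,s)=\sum d(ts_i)d(s_i)=tq(s)+d(t)\sum s_id(s_i)=tq(s).$$
Since $q\ge0=q(0)$, the first three assertions follow from (2.2) and (2.3). Suppose $q=A+g$ with $A$ additive and $g$ continuous. Taking even parts shows that $q$ is continuous. But $q$ vanishes on $\mathbb Q^n$ and is not identically zero. □

## 3. Decomposition of γ-convex functions

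A γ-convex function need not be measurable, so we begin with its second differences. The hypothesis of the next proposition will be verified in the proof of Theorem 3.1.

**Proposition 3.1.** *Let $f:X\to\mathbb R$ be γ-convex. Suppose that for all linearly independent $s,s'\in S$ there is a subspace $H$ with $X=\mathbb Rs\oplus H$ such that the restriction of $\Delta_s\Delta_{s'}f$ to each translate of $H$ is Borel and locally bounded. Then $\Delta_u\Delta_vf$ is Lebesgue measurable and locally bounded for all $u,v\in X$.*

*Proof.* Fix $s\in S$. Put $a=\Delta_sf$ and $a^+(x)=\lim_{t\downarrow0}a(x+ts)$. Let $\mathcal F$ be the class of Borel functions $\varphi$ on $X$ such that, for every $x\in X$, the open set
$$\{t\in\mathbb R:\ \varphi\text{ is bounded on a neighborhood of }x+ts\text{ in }X\}$$
is dense in $\mathbb R$. This class is a translation invariant vector space. We claim that

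$$\Delta_ua^+\in\mathcal F\quad\text{for all }u\in X.\tag{3.1}$$

By (2.1) and Proposition 2.1 it suffices to treat $u=s'\in S\setminus\mathbb Rs$. Put $h=\Delta_{s'}a$ and take $H$ from the hypothesis. For $y\in H$,

$$\Delta_{s'}a^+(y+\alpha s)=\lim_{\beta\downarrow\alpha}h(y+\beta s).\tag{3.2}$$

Taking $\beta=(\lfloor k\alpha\rfloor+1)/k$ with $k\to\infty$, we see that $\Delta_{s'}a^+$ is a pointwise limit of Borel functions.

Now fix $y_0\in H$ and let $U=H\cap(y_0+K)$. The sets
$$I_N=\{\beta:\ |h(y+\beta s)|\le N\text{ for all }y\in U\},\qquad N=1,2,\dots,$$
cover $\mathbb R$. By Baire's theorem, every open interval contains an open interval $I$ in which some $I_N$ is dense. By (3.2), $|\Delta_{s'}a^+|\le N$ on $U+Is$. This proves (3.1).

The jump of $a$ at $x$ in the direction $s$ equals $\lim_k\,[a^+(x)-a^+(x-s/k)]$, so it is a Borel function of $x$ by (3.1). On each line parallel to $s$ it vanishes outside a countable set. By Fubini's theorem it vanishes almost everywhere, and so $a=a^+$ almost everywhere. Hence every $\Delta_ua$ is Lebesgue measurable.

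Next, let $x_0\in X$, $T>0$ and $u=(2T+2)s$. By (3.1) there is $t_0\in\,]-T-2,-T[$ such that $\Delta_ua^+$ is bounded near $x_0+t_0s$. Monotonicity gives
$$|\Delta_{ts}a(x)|\le\Delta_ua^+(x+t_0s)\quad\text{for }|t|\le T.$$
Thus $\Delta_{ts}a(x)$ is locally bounded as a function of $(x,t)$. The identity
$$h(y+ts)=h(y)+\Delta_{ts}a(y+s')-\Delta_{ts}a(y),\qquad y\in H,$$
now shows that $h$ is locally bounded.

Finally, by (2.1) and Proposition 2.1, $\Delta_u\Delta_vf$ is a finite sum of translates of functions $\Delta_{s'}\Delta_sf$ with $s,s'\in S$ linearly independent. □

The following is a second order version, for distributions, of the weak difference property studied in [2] and [8]. The method of periodization and Fourier series goes back to de Bruijn [2].

**Proposition 3.2.** *Suppose that $f:\mathbb R^n\to\mathbb R$ and that all $\Delta_u\Delta_vf$ are locally integrable. Then there are a real distribution $F$ and a symmetric biadditive function $B$ such that, in the sense of distributions,*

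$$\Delta_u\Delta_vf=\Delta_u\Delta_vF+2B(u,v)\quad\text{for all }u,v.\tag{3.3}$$

*Proof.* Here "periodic" means $\mathbb Z^n$-periodic. We use the following fact three times.

(∗) *If real periodic distributions $c_u$, $u\in\mathbb R^n$, satisfy $\Delta_wc_u=\Delta_uc_w$ for all $u,w$, then there is a real periodic distribution $T$ with $c_u=\Delta_uT+\hat c_u(0)$ for all $u$.*

Indeed, the Fourier coefficients satisfy
$$(e^{2\pi ik\cdot w}-1)\hat c_u(k)=(e^{2\pi ik\cdot u}-1)\hat c_w(k).$$
For $k\ne0$ take the first $j$ with $k_j\ne0$, put $w=\sqrt2\,e_j$, and define $\hat T(k)=\hat c_w(k)/(e^{2\pi i\sqrt2k_j}-1)$. Put $\hat T(0)=0$. Since $\sqrt2$ is a quadratic irrational, the modulus of the denominator is at least a constant multiple of $1/|k_j|$. Only $n$ vectors $w$ are used, so $\hat T$ has polynomial growth. This proves (∗).

Define
$$p(x+m)=f(x)+\sum m_i\Delta_{e_i}f(x),\qquad x\in[0,1[^n,\ m\in\mathbb Z^n.$$
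Since $\Delta_{u+v}-\Delta_u-\Delta_v=\Delta_u\Delta_v$, the map $u\mapsto\Delta_uf$ is additive modulo locally integrable functions. Hence $f-p$ is locally integrable. Replacing $f$ by $p$, we may assume that every $\Delta_{e_i}f$ is periodic.

By (∗) there are periodic $T_i$ such that $\Delta_u\Delta_{e_i}f-\Delta_uT_i$ is constant for each $u$. Put $F_1=\sum x_iT_i$ and
$$G(u,v)=\Delta_u\Delta_vf-\Delta_u\Delta_vF_1.$$
As $\Delta_{e_i}F_1=T_i$, each $G(u,v)$ is periodic. Let $2B(u,v)$ be its mean value. Then $B$ is symmetric, and it is biadditive by (2.1).

The expression $\Delta_wG(u,v)$ is symmetric in $u,v,w$. So (∗) gives periodic $C_v$ with $G(u,v)=\Delta_uC_v+2B(u,v)$. By the same symmetry, $\Delta_wC_v-\Delta_vC_w$ is annihilated by every $\Delta_u$. Its mean value is zero, so it vanishes. A last application of (∗) gives $F_2$ such that every $C_v-\Delta_vF_2$ is constant. Then (3.3) holds with $F=F_1+F_2$. □

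The next result is the source of Lipschitz continuity. No measurability or boundedness of the constants $c(s)$ is assumed.

**Proposition 3.3.** *Let $F$ be a real distribution on $X$. Suppose that for every $s\in S$ there is a number $c(s)$ with $\partial_s\Delta_sF\ge-c(s)$, where $\partial_s$ denotes the derivative in the direction $s$. Then $F$ is represented by a locally Lipschitzian function.*

*Proof.* We first show that $\nabla F$ is a Radon measure. Nonnegative distributions are measures, so each $\partial_s\Delta_sF$ is a measure. If $s_1,\dots,s_n\in S$ is a basis, it follows that the derivatives of $\Delta_{s_1}\cdots\Delta_{s_n}F$ in all the directions $s_i$ are measures. Expanding $u_1,\dots,u_n$ successively by (2.1) and Proposition 2.1, we conclude that $\Delta_{u_1}\cdots\Delta_{u_n}\nabla F$ is a measure for arbitrary $u_1,\dots,u_n\in X$.

Fix an open ball $\Omega$. The total variation of this measure on $\Omega$ is a finite lower semicontinuous function of $(u_1,\dots,u_n)$. By Baire's theorem it is bounded on a product $O_1\times\dots\times O_n$ of open balls. Average over each $u_i$ with a smooth probability density compactly supported in $O_i$. The result has finite variation on $\Omega$, and it equals $(-1)^n\nabla F$ plus a smooth function. Hence $\nabla F$ has finite variation on $\Omega$.

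Next we choose two pieces of the sphere. The sets
$$\Sigma_N=\{s\in S:\ \partial_s\Delta_sF\ge-N\},\qquad N=1,2,\dots,$$
are closed and cover $S$. So the union $W$ of their relative interiors is open and dense in $S$, and the points of $W$ at which the norm is differentiable are dense in $S$. Choose such a point $p_1$, with derivative $\ell_1$. Choose another one, $p_2$, with derivative $\ell_2$ and with $|\ell_1(p_2)|<1$. The functionals $\ell_1,\ell_2$ have norm one and $\ell_2(p_2)=1$, so they are linearly independent.

Use linear coordinates $(x_1,x_2,z)$ with $x_j=\ell_j(x)$ and $z\in\mathbb R^{n-2}$. By convexity, $\|\cdot\|-\ell_j$ has an arbitrarily small Lipschitz constant near $p_j$. Hence, for some $N$, the points $p_1,p_2$ have neighborhoods $U_1,U_2\subset\Sigma_N$ in $S$ which are graphs
$$U_1=\{(\varphi_1(a,z),a,z)\},\qquad U_2=\{(b,\varphi_2(b,z'),z')\}$$
over bounded open boxes. Here $\varphi_1,\varphi_2$ are continuous and have Lipschitz constant at most $1/2$ in the first variable. Let $\sigma_j$ be the image on $U_j$ of Lebesgue measure on the box, and let $\nu_j$ be the sum of $\sigma_j$ and its reflection in the origin.

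The measure $\nu_1*\nu_2$ has a bounded density. To see this, fix $z,z'$ and signs $\epsilon,\epsilon'$. The map
$$(a,b)\mapsto\big(\epsilon\varphi_1(a,z)+\epsilon'b,\ \epsilon a+\epsilon'\varphi_2(b,z')\big)$$
is injective, and its inverse has Lipschitz constant at most $2$ in the maximum norm. So taking preimages multiplies area by at most $4$. The remaining coordinate of the sum is $\epsilon z+\epsilon'z'$. Integrating first in $z$ and then in $z'$ proves the assertion.

Now let $V$ be the gradient of a mollification of $F$ by a smooth probability density supported in $K$. For $s\in\Sigma_N$ and all $x$,
$$\langle V(x-s),s\rangle-N\le\langle V(x),s\rangle\le\langle V(x+s),s\rangle+N.$$
Since $U_j$ spans $X$, the function $\xi\mapsto\int|\langle\xi,s\rangle|\,d\sigma_j(s)$ is a norm on $X^*$. Therefore
$$\|V\|\le C\,(1+\nu_j*\|V\|),\qquad j=1,2,$$
pointwise on $X$. Substituting one inequality into the other, we get
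$$\|V(x)\|\le C'\big(1+(\nu_1*\nu_2*\|V\|)(x)\big)\le C''\Big(1+\int_{x+2K}\|V(y)\|\,dy\Big).$$
The constants do not depend on the mollifier, and the last integral is at most the variation of $\nabla F$ on $x+3K$. Thus $\nabla F$ is locally essentially bounded. □

We can now prove the decomposition theorem.

**Theorem 3.1.** *Let $2\le\dim X<\infty$. Every γ-convex function $f:X\to\mathbb R$ has the form*

$$f=A+q+g,\tag{3.4}$$

*where $A$ is additive, $q$ is an admissible quadratic function and $g$ is locally Lipschitzian.*

*Proof.* We use induction on $n$, treating the initial case $n=2$ and the inductive step together.

*Step 1. The hypothesis of Proposition 3.1 holds.* If $n=2$, take $H=\mathbb Rs'$. On each line parallel to $s'$, the function $\Delta_s\Delta_{s'}f$ is a difference of two monotone functions.

Let $n\ge3$. By induction, the theorem applies to the restriction of $f$ to every affine plane and every affine hyperplane. Fix $w\in X$, and let $\Phi(x)$ be the class of the function $t\mapsto f(x+tw)$ modulo continuous functions. For given $x,u$, choose a plane $Y$ containing $u$ and $w$. By (3.4) on $x+Y$, the function $\Delta_u^2f$ is continuous on $x+Y$. Hence $\Delta_u^2\Phi(x)=0$ for all $x,u$, and so
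$$\Phi(x+u)+\Phi(x+v)=2\Phi\big(x+\tfrac12(u+v)\big)=\Phi(x)+\Phi(x+u+v).$$
Since $w$ is arbitrary, every $\Delta_u\Delta_vf$ is continuous on every line.

On an affine hyperplane, $\Delta_u\Delta_vf$ is the sum of an additive, a quadratic and a continuous function, because this holds for each of the four translates of $f$ involved. Taking odd and even parts, we see that the first two summands are continuous on lines. They are therefore a linear function and a quadratic form. Thus

$$\Delta_u\Delta_vf\ \text{ is continuous on every affine hyperplane if } n\ge3.\tag{3.5}$$

*Step 2. Construction of $q$ and $g$.* Propositions 3.1 and 3.2 give $F$ and $B$ satisfying (3.3). Put $q(x)=B(x,x)$. For $s\in S$ and rational $t>0$, (2.2) yields $\Delta_{ts}\Delta_sF\ge-2tq(s)$. Dividing by $t$ and letting $t\downarrow0$, we get $\partial_s\Delta_sF\ge-2q(s)$. By Proposition 3.3, $F$ is a locally Lipschitzian function $g$.

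For every real $t\ge0$ we have $2B(ts,s)+\Delta_{ts}\Delta_sg\ge0$ almost everywhere, and hence everywhere. So $B(ts,s)$ is bounded below for $0\le t\le1$, $s\in S$. As it is additive in $t$, the function $q$ is admissible.

*Step 3. Removal of the null sets.* Put $R=f-q-g$. For each pair $u,v$ we know that $\Delta_u\Delta_vR=0$ almost everywhere. It suffices to prove this everywhere, since then $R-R(0)$ is additive and $R(0)$ can be added to $g$.

If $n\ge3$, then (3.5) and Fubini's theorem show that $\Delta_u\Delta_vR$ vanishes identically on almost every translate of a fixed hyperplane. By continuity along transversal lines, it vanishes everywhere.

Let $n=2$. Fix $s\in S$ and put $\psi=\Delta_sR$. By (2.4), on each line parallel to $s$ the function $\psi$ is the sum of a nondecreasing and a continuous function. Let $\psi^+$ be its right limit in the direction $s$. If $\psi^+$ is constant on such a line, then the monotone summand has no jumps, so $\psi=\psi^+$ on that line.

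By Fubini's theorem, on almost every line parallel to $s$ we have $\Delta_{ts}\psi=0$ almost everywhere, for all rational $t$. On such a line the right continuous function $\psi^+$ is invariant under rational translations, and so is constant. Thus $\psi$ is constant on almost every line parallel to $s$.

Now let $s'\in S\setminus\mathbb Rs$. The function $\Delta_{s'}\Delta_sR$ is zero almost everywhere and constant on almost every line parallel to $s$. So it vanishes identically on almost every such line. Interchanging $s$ and $s'$, it also vanishes identically on almost every line parallel to $s'$. Consequently it vanishes almost everywhere on *every* line parallel to $s$. Taking right limits, we obtain $\Delta_{s'}\psi^+=0$ on $X$. By Proposition 2.1, $\psi^+$ is constant on $X$, and hence so is $\psi$. Since $s$ is arbitrary, (2.1) and Proposition 2.1 give $\Delta_u\Delta_vR=0$ on $X$. □

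**Remark.** Lipschitz continuity is the exact regularity to be expected. If $Q$ is a quadratic form with $Q\ge1$ on $S$, then $Q+\varphi$ satisfies (2.2) for every function $\varphi$ with Lipschitz constant $1$.

## 4. The quadratic term

In this section we examine when $q$ can be discontinuous. For an admissible $q$ and $t\in\mathbb R$, put

$$E_t(x,y)=B(tx,y)+B(x,ty)-2tB(x,y).\tag{4.1}$$

This function is symmetric and biadditive, and $E_t(s,s)=0$ for $s\in S$ by (2.4). We are thus led to quadratic functions which vanish on the sphere.

Szabó [16] proved that, in dimension at least three, only inner product spaces carry a nonzero even function which is additive on all pairs $x,y$ with $\|x+y\|=\|x-y\|$ (see also the survey [15]). We need a statement of this kind which involves a single sphere. Two classical results will be used.

- An arcwise connected subgroup of $\mathbb R^n$ is a linear subspace. This is a special case of Yamabe's theorem [17].
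- A three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one (Kakutani [5]; see also [1]).

**Proposition 4.1.** *Suppose that $n\ge3$ and that some nonzero quadratic function vanishes on $S$. Then $X$ is Euclidean.*

*Proof.* Let $e(x)=E(x,x)$ be this function, with $E$ symmetric and biadditive. Every plane lies in a three-dimensional subspace on which $e\ne0$. In view of the parallelogram law, we may therefore assume that $n=3$.

The set $\{v:e(v)\ne0\}$ is dense. Indeed, if $e$ vanished near $x$, then for every $u$ the polynomial $r\mapsto e(x+ru)$, $r\in\mathbb Q$, would be zero, and so would its coefficient $e(u)$.

Take $v$ with $e(v)\ne0$ and $\|v\|<1$, and put
$$K_v=\{m:\ \|m+v\|\le1,\ \|m-v\|\le1\}.$$
This is a symmetric convex body with $(1-\|v\|)K\subset K_v\subset K$. Let $\pi:X\to X/\mathbb Rv$ be the quotient map, let $\Gamma$ be the boundary curve of $\pi(K_v)$, and let $M=K_v\cap\pi^{-1}(\Gamma)$.

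If $m\in M$, then $m\pm v\in S$. For suppose, say, that $\|m+v\|<1$. For small $\delta>0$, both $m+\delta v+v$ and $m+\delta v-v$ then have norm less than $1$. Thus $m+\delta v$ is interior to $K_v$, contrary to $\pi(m)\in\Gamma$. It follows that
$$4E(m,v)=e(m+v)-e(m-v)=0\quad\text{for all }m\in M.$$

The fibres of $\pi:M\to\Gamma$ are nonempty and convex. A fibre with more than one point would contain two points differing by a nonzero rational multiple of $v$, and this would give $E(v,v)=0$. Hence $\pi$ maps the compact set $M$ homeomorphically onto $\Gamma$, and $M$ is arcwise connected.

The group generated by $M-M$ is therefore arcwise connected, so it is a subspace $H$. Since $M=-M$, we have $M\subset H$. Since $E(\cdot,v)$ vanishes on $H$, we have $v\notin H$. Thus $X=H\oplus\mathbb Rv$. The projection $P_v$ onto $H$ along $v$ maps $K_v$ onto $\operatorname{conv}M\subset K$, whence
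$$\|P_v\|\le\frac1{1-\|v\|}.$$

Given $w\in S$, choose $v_k\to0$ with $e(v_k)\ne0$ and $v_k/\|v_k\|\to w$. A subsequence of $(P_{v_k})$ converges to a projection $P$ of rank two and norm one with $Pw=0$. Its adjoint projects $X^*$ onto the annihilator of $w$. By Kakutani's theorem $X^*$ is Euclidean, and so is $X$. □

We obtain an analogue of Ng's theorem for a single step length.

**Theorem 4.1.** *Suppose that one of the following holds:*

(a) *$3\le\dim X<\infty$ and $X$ is not Euclidean;*

(b) *$\dim X=2$ and $X$ is not strictly convex.*

*Then $f:X\to\mathbb R$ is γ-convex if and only if it is the sum of an additive function and a locally Lipschitzian γ-convex function.*

*Proof.* By Theorem 3.1 we only have to show that every admissible $q$ is a quadratic form. For this it suffices that $E_t=0$ for all $t$. Indeed, $E_{1/t}(ts,ts)=0$ gives $q(ts)=tB(s,ts)=t^2q(s)$ for $t\ne0$, $s\in S$, and Proposition 2.2 applies.

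In case (a), $E_t=0$ by Proposition 4.1.

In case (b), let $[p-v,p+v]\subset S$ with $v\ne0$. Then $p,v$ is a basis. For $a\in\mathbb R$ and all small rational $r$ we have $E_t(p+rav,p+rav)=0$. Hence
$$E_t(av,av)=0,\qquad E_t(p,av)=0\qquad\text{for all }a,t\in\mathbb R.$$
The first equation shows that $B$ is bilinear on $\mathbb Rv$. Then
$$q(p+av)=q(p)+2B(p,av)+a^2q(v)$$
is bounded below for $|a|\le1$, so $B(p,av)=aB(p,v)$ for all $a$. The second equation now gives $B(tp,av)=taB(p,v)$.

Consequently $E_t(x,x)=E_t(\alpha p,\alpha p)$ for $x=\alpha p+av$. For each $|\alpha|\le1$ some such $x$ lies on $S$. So $E_t(\alpha p,\alpha p)=0$ for $|\alpha|\le1$, and by rational homogeneity for all $\alpha$. Thus $E_t=0$. □

**Corollary 4.1.** *Let $X$ be an infinite dimensional normed space whose norm is not induced by an inner product. For every γ-convex $f:X\to\mathbb R$ there is an additive $A$ such that $f-A$ is locally Lipschitzian on every finite dimensional subspace.*

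*Proof.* Take a Hamel basis $(e_i)$ of $X$ over $\mathbb R$. The parallelogram law fails for some pair of vectors. So every finite part of the basis lies in a larger finite part whose span $Y$ satisfies (a). On such a $Y$ write $f=A_Y+g_Y$ by Theorem 4.1. In particular, there are additive $A_i:\mathbb R\to\mathbb R$ for which $t\mapsto f(te_i)-A_i(t)$ is continuous. Put $A(\sum x_ie_i)=\sum A_i(x_i)$. On each $Y$, the additive function $A-A_Y$ is continuous on the coordinate axes, and hence linear. □

We turn to the Euclidean case. A *symmetric biderivation* is a symmetric function $b:\mathbb R^2\to\mathbb R$ which is a derivation in each variable. Proposition 2.3 corresponds to $b(x,y)=d(x)d(y)$. The terms of the last sum in (4.2) below are known from Kurepa's work [7] on homogeneous quadratic functions.

**Proposition 4.2.** *Let $X$ be Euclidean, $n\ge3$, with an orthonormal basis $e_1,\dots,e_n$. The admissible quadratic functions are exactly the functions*

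$$q(x)=Q(x)+\sum_ib(x_i,x_i)+2\sum_{i<j}\big(x_jd_{ij}(x_i)-x_id_{ij}(x_j)\big),\tag{4.2}$$

*where $Q$ is a quadratic form, $b$ is a symmetric biderivation, and the $d_{ij}$ are derivations such that, for some $C>0$,*

$$d_{ij}(t)^2\le C\,b(t,t)\quad\text{for all }t\in\mathbb R,\ i<j.\tag{4.3}$$

*Proof.* Let $q$ be admissible and put $B_{ij}(x,y)=B(xe_i,ye_j)$. After subtracting a quadratic form we may assume that all $B_{ij}(1,1)=0$.

If $0<\|v\|<1$, $m\perp v$ and $\|m\|^2=1-\|v\|^2$, then $m\pm v\in S$, so $E_t(m,v)=0$. These vectors $m$ generate the group $v^\perp$ by Proposition 2.1. By rational homogeneity,

$$E_t(u,v)=0\quad\text{whenever }u\perp v.\tag{4.4}$$

For $i<j$ this gives

$$B_{ij}(tx,y)+B_{ij}(x,ty)=2tB_{ij}(x,y).\tag{4.5}$$

Put $d_{ij}(x)=B_{ij}(x,1)$. Taking $x=y=1$ in (4.5), we get $B_{ij}(1,t)=-d_{ij}(t)$. Taking $y=1$ and $x=1$ separately and renaming the variables, we get
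$$2y\,d_{ij}(x)-d_{ij}(xy)=B_{ij}(x,y)=d_{ij}(xy)-2x\,d_{ij}(y).$$
Hence $d_{ij}$ is a derivation and $B_{ij}(x,y)=y\,d_{ij}(x)-x\,d_{ij}(y)$.

By (2.4), $B_{ii}(t,1)=0$ for all $i$ and $t$. For $i\ne j$, apply (4.4) to $xe_i+e_j$ and $ye_i-xye_j$. This yields
$$B_{ii}(tx,y)+B_{ii}(x,ty)-2tB_{ii}(x,y)=B_{jj}(t,xy).$$
The case $x=1$ shows that all the $B_{ii}$ are the same symmetric function $b$. Interchanging $t$ and $x$ and adding the two equations, we obtain $b(tx,y)=t\,b(x,y)+x\,b(t,y)$. This proves (4.2).

Let $q\ge-C$ on $S$, with $C>0$. For the unit vector $s=\big((1-t^2)e_i+2te_j\big)/(1+t^2)$, $i<j$, the rules for derivations give
$$q(s)=\frac{4b(t,t)}{(1+t^2)^2}-\frac{4d_{ij}(t)}{1+t^2}.$$
Replace $t$ by $r(t-r')$ with $r,r'$ rational, and let $r'\to t$. We get $4r^2b(t,t)-4r\,d_{ij}(t)+C\ge0$ for all rational $r$, which implies (4.3).

Conversely, assume (4.2) and (4.3). For $s\in S$ we have $2\sum s_ib(t,s_i)=b(t,1)=0$, so $\sum b(ts_i,s_i)=t\sum b(s_i,s_i)$. Moreover, the functions $y\,d_{ij}(x)-x\,d_{ij}(y)$ satisfy (4.5). Hence (2.4) holds. With $\beta_i=b(s_i,s_i)^{1/2}$, (4.3) gives
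$$q(s)-Q(s)\ge\sum_i\big(\beta_i^2-2n\sqrt C\,\beta_i\big)\ge-n^3C.$$
Thus $q$ is admissible. □

## 5. γ-subdifferentials and continuity

The first result of this section holds for every norm. Parts (a) and (b) are counterparts of the theorems of Sierpiński and of Bernstein and Doetsch on midpoint convex functions (see [6]).

**Proposition 5.1.** *Let $2\le\dim X<\infty$. A γ-convex function $f:X\to\mathbb R$ is locally Lipschitzian on $X$ under each of the following conditions:*

(a) *$f$ is Lebesgue measurable;*

(b) *$f$ is bounded above on some ball;*

(c) *$\partial_\gamma f(x)\ne\emptyset$ for all $x$ in some ball.*

*Proof.* Write $f=A+q+g$ as in (3.4). We show that $q$ is a quadratic form and that $A$ is linear.

(a) Both $A$ and $q$ are measurable, being the odd and even parts of $f-g$.

(b) Let $x_0$ be the center of the ball and put $p=A+q$. The identity
$$2q(u)=p(x_0+u)+p(x_0-u)-2p(x_0)$$
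shows that $q$ is bounded above near $0$, and hence on $2K$. For $s,s'\in S$ we have $q(s+s')=2q(s)+2q(s')-q(s-s')$, so $q$ is also bounded below on $S+S=2K$. Thus $q$ is a quadratic form. Then $A$ is bounded above on a ball, and so it is linear.

(c) Let $U$ be the ball, and choose $\xi_x\in\partial_\gamma f(x)$ for $x\in U$. Take any basis $e_1,\dots,e_n\in S$ and define the biadditive function
$$D(x,y)=B(x,y)-\sum y_iB(x,e_i),\qquad y=\sum y_ie_i.$$
For each fixed $s\in S$, the function $\Delta_sf(x)-2B(x,s)$ is bounded on $U$. By (2.3) with $s=\pm e_i$, the function $\langle\xi_x,e_i\rangle-2B(x,e_i)$ is bounded on $U$. Then (2.3) with arbitrary $s$ shows that $D(\cdot,s)$ is bounded below on $U$, and hence linear. By Proposition 2.1, $D(\cdot,y)$ is linear for every $y$. Using (2.4) twice, we get
$$q(te_1)-t^2q(e_1)=D(te_1,te_1)=tD(e_1,te_1)=0.$$
Since $e_1\in S$ is arbitrary, $q$ is a quadratic form by Proposition 2.2. Now (2.3) at any one point of $U$ shows that $A$ is bounded below on $S$, and hence on $2K$. So $A$ is linear. □

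In dimension at least three, the ball in (c) can be reduced to one point precisely when the norm is not Euclidean.

**Theorem 5.1.** *Let $3\le\dim X<\infty$. The following are equivalent.*

(i) *$X$ is not Euclidean.*

(ii) *Every γ-convex function on $X$ is the sum of an additive function and a locally Lipschitzian function.*

(iii) *Every γ-convex function on $X$ whose γ-subdifferential is nonempty at some point is locally Lipschitzian on $X$.*

(iv) *Every γ-convex function on $X$ which has a global minimizer is continuous.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). Assume (ii), and let $f=A+g$ and $\xi\in\partial_\gamma f(x_0)$. By (2.3),
$$A(s)\ge\langle\xi,s\rangle-\Delta_sg(x_0)\quad\text{for all }s\in S.$$
So $A$ is bounded below on $S+S=2K$ and is linear. This gives (iii). At a global minimizer we have $0\in\partial_\gamma f$, so (iii) implies (iv). Finally, (iv) implies (i) by Proposition 2.3. □

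**Remark.** By the same proof, (ii)–(iv) hold in every normed plane which is not strictly convex, and they fail in the Euclidean plane.

## 6. Concluding remarks

For γ-convex functions on a whole space of finite dimension at least three, Theorems 3.1 and 4.1 and Proposition 4.2 account for all discontinuities. They come from an additive summand or, in Euclidean spaces only, from a summand of the form (4.2). Three questions are not settled here.

Is there a strictly convex non-Euclidean plane with a discontinuous admissible quadratic function? By Theorem 3.1, this is all that remains to be decided in order to know whether Theorem 5.1 holds in dimension two.

Does the conclusion of Corollary 4.1 hold in infinite dimensional Hilbert spaces? The sum in Proposition 2.3 need not converge there.

If $f$ is γ-convex only on a convex set $D\subset X$, at what distance from the boundary of $D$ does a decomposition (3.4) hold?

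## References

[1] D. Amir, *Characterizations of Inner Product Spaces*, Birkhäuser, Basel, 1986.

[2] N. G. de Bruijn, *Functions whose differences belong to a given class*, Nieuw Arch. Wiskunde (2) **23** (1951), 194–218.

[3] N. N. Hai, *Some conditions for nonemptiness of γ-subdifferentials of γ-convex functions*, Acta Math. Vietnam. **26** (2001), 137–145.

[4] N. N. Hai and H. X. Phu, *Symmetrically γ-convex functions*, Optimization **46** (1999), 1–23.

[5] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math. **16** (1939), 93–97.

[6] M. Kuczma, *An Introduction to the Theory of Functional Equations and Inequalities*, 2nd ed., Birkhäuser, Basel, 2009.

[7] S. Kurepa, *The Cauchy functional equation and scalar product in vector spaces*, Glasnik Mat.-Fiz. Astronom. Ser. II **19** (1964), 23–36.

[8] M. Laczkovich, *Functions with measurable differences*, Acta Math. Acad. Sci. Hungar. **35** (1980), 217–235.

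[9] Gy. Maksa and Zs. Páles, *Decomposition of higher-order Wright-convex functions*, J. Math. Anal. Appl. **359** (2009), 439–443.

[10] C. T. Ng, *Functions generating Schur-convex sums*, in: General Inequalities 5 (Oberwolfach, 1986), Birkhäuser, Basel, 1987, 433–438.

[11] Zs. Páles, *An elementary proof for the decomposition theorem of Wright convex functions*, arXiv:1912.13126.

[12] H. X. Phu, *γ-Subdifferential and γ-convexity of functions on the real line*, Appl. Math. Optim. **27** (1993), 145–160.

[13] H. X. Phu, *γ-Subdifferential and γ-convexity of functions on a normed space*, J. Optim. Theory Appl. **85** (1995), 649–676.

[14] H. X. Phu and N. N. Hai, *Some analytical properties of γ-convex functions in normed linear spaces*, J. Optim. Theory Appl. **126** (2005), 685–700.

[15] J. Sikorska, *Orthogonalities and functional equations*, Aequationes Math. **89** (2015), 215–277.

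[16] Gy. Szabó, *Isosceles orthogonally additive mappings and inner product spaces*, Publ. Math. Debrecen **46** (1995), 373–384.

[17] H. Yamabe, *On an arcwise connected subgroup of a Lie group*, Osaka Math. J. **2** (1950), 13–14.
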